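\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cost}{\text{cost}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\top}{\mathtt{top}}

\title{\bf Fair Metric Matching without Facility Distances\\ Has Polynomial Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how well $n$ agents, partitioned into $k$ known groups, can be matched to $n$ facilities in a metric space when only rankings are available. If the distances between facilities are also known, distortion $3$ is achievable for every monotone norm of the agents' distances. We show that without them the distortion of fair objectives is polynomial. Every randomized algorithm has distortion $\Omega(\sqrt n)$ for the egalitarian cost; to our knowledge, no superlogarithmic lower bound was known. The same construction gives $\Omega(k/\log k)$ for Max-of-Avg, $\Omega(\sqrt k)$ for Max-of-Sum, and $\Omega(\sqrt n)$ for Sum-of-Max with just two groups. These bounds hold in high-dimensional Euclidean space, even if every facility also ranks the other facilities. Given such facility rankings, we obtain a randomized polynomial-time algorithm with distortion $O(k\log^2 n)$ for Max-of-Avg and $O(n\log^2 n)$ for arbitrary monotone norms. Both bounds are tight in the worst case up to polylogarithmic factors. Finally, from the agents' rankings alone and with no limit on computation, we reduce the deterministic upper bound for the egalitarian cost from $O(n^{\log_2 3})$ to $O(n)$.

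\medskip\noindent
{\bf Keywords:} Distortion; Group-fair objectives; One-sided matching
\end{abstract}

\section{Introduction}

A set $N$ of $n\ge2$ {\em agents} and a set $A$ of $n$ {\em facilities} lie in a metric space with distance function $d$. Several of them may share a location. The agents form a set $G$ of $k$ disjoint {\em groups}, where group $g$ has $n_g\ge2$ members. An algorithm must choose a one-to-one {\em matching} $X=(x_i)_{i\in N}$ of agents to facilities.

\citet{V26} studied this problem when the distances between facilities are known and the groups are not, and showed that the distortion of group-fair objectives is $\Theta(k)$. That loss comes entirely from the hidden groups: if they are revealed, a theorem of \citet{AZ21} gives distortion $3$. One of the questions raised by \citet{V26} is what happens when the information about facility distances is only ordinal. We show that a polynomial loss is then unavoidable {\em even if the groups are known}.

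\medskip\noindent
{\bf Individual cost and social objectives.}
As in \citep{V26}, for an affinity parameter $\alpha\in[0,1]$, agent $i\in g$ has cost
\[
\cost_i(X)=d(i,x_i)+\frac{\alpha}{n_g-1}\sum_{j\in g\setminus\{i\}}d(j,x_j).
\]
The costs in $g$ add up to $(1+\alpha)\sum_{i\in g}d(i,x_i)$. The largest of them is between $1$ and $1+\alpha$ times $\max_{i\in g}d(i,x_i)$. Our objectives are:
\begin{itemize}
\item {\bf Max-of-Sum:} $\max_{g\in G}\sum_{i\in g}\cost_i(X)$.
\item {\bf Max-of-Avg:} $\max_{g\in G}\frac1{n_g}\sum_{i\in g}\cost_i(X)$.
\item {\bf Sum-of-Max:} $\sum_{g\in G}\max_{i\in g}\cost_i(X)$.
\item {\bf Egalitarian cost:} $\max_{i\in N}d(i,x_i)$.
\end{itemize}
Each is a {\em monotone norm} of the vector $(d(i,x_i))_{i\in N}$, that is, a norm that is coordinatewise nondecreasing on nonnegative vectors.

\medskip\noindent
{\bf Types of information and distortion.}
Algorithms know the objective, including the groups, but no distances. We distinguish two classes:
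\begin{itemize}
\item {\bf Agent-ranking algorithms} receive a ranking $\succ_i$ of the facilities from each agent $i$. Its first entry is denoted by $\top(i)$.
\item {\bf Full-ranking algorithms} also receive, from each facility $p$, a ranking $\succ_p$ of the other facilities.
\end{itemize}
A metric is {\em consistent} with the input if $x\succ_p y$ implies $d(p,x)\le d(p,y)$ for every given ranking. The {\em distortion} of an algorithm is the supremum, over inputs and consistent metrics, of the ratio of its expected objective value to the optimum. Lower bounds for full-ranking algorithms also apply to agent-ranking algorithms.

\subsection{Our Contribution}

Table~\ref{tab} summarizes our bounds, which hold for every $\alpha\in[0,1]$.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\hline
Objective & Lower bound & Upper bound & Upper bound achieved by\\
\hline
Max-of-Avg & $\Omega(k/\log k)$ & $O(k\log^2n)$ & randomized, full-ranking\\
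Worst monotone norm & $\Omega(n/\log n)$ & $O(n\log^2n)$ & randomized, full-ranking\\
Max-of-Sum & $\Omega(\sqrt k)$ & $O(k\log^2n)$ & randomized, full-ranking\\
Sum-of-Max ($k\le n/4$) & $\Omega(\sqrt n)$ & $O(n\log^2n)$ & randomized, full-ranking\\
Egalitarian cost & $\Omega(\sqrt n)$ & $O(n)$ & deterministic, agent-ranking\\
\hline
\end{tabular}
\caption{All lower bounds hold for randomized full-ranking algorithms in Euclidean spaces of unrestricted dimension. Those stated in terms of $k$ use $O(k^2)$ agents.}
\label{tab}
\end{table}

The lower bounds come from one construction. Facilities are placed around a circle, and a surplus agent must be accommodated by shifting agents along one of its two halves. We can stretch the short distances in either half by a polynomial factor without changing any ranking. This also yields a bound of $\Omega(n^{(1-1/p)/2})$ for the $\ell_p$-norm, which is polynomial for every fixed $p>1$.

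The upper bounds use the fact that the pointwise {\em infimum} of metrics with the same rankings is within a constant factor of a metric. With facility rankings, this gives a random tree embedding that works for all consistent metrics simultaneously. It leads to a polynomial-time algorithm that settles the first two rows of the table up to polylogarithmic factors. Without facility rankings, we combine the same fact with an analysis of alternating paths to obtain the $O(n)$ bound; that algorithm takes exponential time.

We do not close the gaps in the last three rows. For the egalitarian cost, we show that $\Theta(\sqrt n)$ is the right answer when exactly one facility is nobody's first choice.

\subsection{Related Work}

Most work on metric matching from agents' rankings concerns the total distance. \citet{CFFHT24} bounded the distortion of random serial dictatorship by $n$. \citet{ACR23} gave a deterministic $O(n^2)$ upper bound and an $\Omega(\log n)$ lower bound, and \citet{CHHHR26} recently obtained sublinear distortion. On a line, distortion $3$ is possible for both the total and the egalitarian cost \citep{FGLRV25}. \citet{GKRSV26} compare combinations of rankings, approvals and facility distances.

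Closest to our results is the work of \citet{HR25}. They achieved distortion $O(n^{\log_23})$ for the egalitarian cost and $O(n^2)$ for monotone symmetric norms, with an efficient deterministic agent-ranking algorithm. We know of no earlier superlogarithmic lower bound for the egalitarian cost or for an $\ell_p$-norm.

Objectives that compose a maximum with an average were introduced for distributed voting by \citet{AFV22}. \citet{AAJV24} studied them for centralized voting, with both known and unknown groups, and \citet{V26} brought their variants to facility assignment.

We borrow several tools. Moving each agent to its favorite facility is the reduction of \citet{AZ21}. Lemma~\ref{lem:frink} is the metrization lemma of \citet{F37}. Carving balls with geometrically distributed radii comes from the tree embeddings of \citet{B96}; see also \citet{FRT04}. Such embeddings were applied to online matching by \citet{MNP06}. Those embeddings are computed from a known metric, whereas ours is computed from rankings.

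\section{Max-of-Avg and Max-of-Sum}

Both of our general upper bounds rely on the following lemma. We include a proof for completeness.

\begin{lemma}[\citealp{F37}]\label{lem:frink}
Let $\ell$ be a symmetric nonnegative function such that $\ell(x,z)\le2\max\{\ell(x,y),\ell(y,z)\}$ for all $x,y,z$. For every sequence $x_0,\dots,x_t$ with $t\ge1$,
\[
\ell(x_0,x_t)\le4\sum_{j=1}^t\ell(x_{j-1},x_j).
\]
\end{lemma}

\begin{proof}
Adding an arbitrarily small constant to $\ell$ preserves the hypothesis, so assume that $\ell$ is positive. Assume also that $t\ge2$. Lay segments of lengths $\ell_j=\ell(x_{j-1},x_j)$ end to end on a line. We claim that if an interval of length $\lambda$ contains precisely the midpoints of segments $a,\dots,b$, where $a<b$, then $\ell(x_{a-1},x_b)\le4\lambda$. The lemma is the claim for the union of all segments.

The claim is vacuous for $\lambda<\min_j\ell_j$, so by induction we may assume it for length $\lambda/2$. Split the interval into two halves. If a half contains precisely the midpoints $a',\dots,b'$, then $\ell(x_{a'-1},x_{b'})\le2\lambda$. For $a'<b'$ this is the induction hypothesis. For $a'=b'$ it holds because another midpoint lies within distance $\lambda$, so that $\ell_{a'}/2\le\lambda$. If one half has no midpoint, we are done. Otherwise we apply the hypothesis on $\ell$ once.
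\end{proof}

\subsection{A Full-Ranking Algorithm}

A {\em hierarchy} $T$ is obtained by recursively splitting $A$ into two nonempty {\em clusters} until only singletons remain. For a metric $d$, let $d_T(x,y)$ be the $d$-diameter of the smallest cluster containing $x$ and $y$. Then $d_T$ satisfies the triangle inequality and $d_T\ge d$. Put $L=\lceil\log_2n\rceil+1$.

\begin{lemma}\label{lem:tree}
From the facility rankings, one can sample in polynomial time a hierarchy $T$ such that $\E[d_T(x,y)]\le16L^2\,d(x,y)$ for every consistent metric $d$ and all $x,y\in A$.
\end{lemma}

\begin{proof}
We describe how to split a cluster $K$ with $|K|\ge2$. Choose $p\in K$, and let $q$ be the member of $K\setminus\{p\}$ that $p$ ranks last. Then $\diam_d(K)\le2d(p,q)$ for every consistent $d$. For $x,y\in K$, define
\[
\ell(x,y)=\min\{d(x,y): d\text{ is a consistent metric on }A\text{ with }d(p,q)=1\}.
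\]
This is a linear program, and the uniform metric is feasible for it.

If $x\succ_y z$, then $d(x,z)\le2d(y,z)$ in every consistent metric, and so $\ell(x,z)\le2\ell(y,z)$. Hence $\ell$ satisfies the hypothesis of Lemma~\ref{lem:frink}. Let $\delta$ be the shortest-path distance on $K$ with edge lengths $\ell$. The lemma gives $\delta(p,q)\ge1/4$. Since $\delta\le\ell$, rescaling shows that every consistent $d$ satisfies
\begin{equation}\label{eq:delta}
\delta(x,y)\cdot\diam_d(K)\le2d(x,y).
\end{equation}

The open $\delta$-balls of radius $1/8$ around $p$ and $q$ are disjoint. Let $c\in\{p,q\}$ be the center of one that has at most $|K|/2$ points. Draw $J\in\{1,\dots,L\}$ with $\Pr[J=j]=2^{-j}$ for $j<L$, so that $\Pr[J=L]=2^{-(L-1)}\le1/n$. Draw $\xi$ uniformly from $\big(\frac{J-1}{8L},\frac J{8L}\big)$. Split $K$ into $B_K=\{x\in K:\delta(c,x)<\xi\}$ and its complement. Note that $1\le|B_K|\le|K|/2$.

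The density of $\xi$ is nonincreasing, and its value at $z>0$ is at most $8L(\Pr[\xi>z]+1/n)$. Thus, given $K$, two points $x,y\in K$ are separated with probability at most
\[
8L\,\delta(x,y)\Big(\Pr\big[B_K\cap\{x,y\}\ne\varnothing\big]+\frac1n\Big).
\]
Multiplying by $\diam_d(K)$, using \eqref{eq:delta}, and summing over the clusters that contain two distinct points $x$ and $y$, we get
\[
\E[d_T(x,y)]\le16L\,d(x,y)\cdot\E\bigg[\sum_{K\supseteq\{x,y\}}\Big(\mathbf 1\big[B_K\cap\{x,y\}\ne\varnothing\big]+\frac1n\Big)\bigg].
\]
The sum has at most $n$ terms. Whenever the indicator equals $1$, all later clusters in the sum lie inside $B_K$, which is at most half as large as $K$. This happens at most $\log_2n$ times, so the sum is at most $L$.
\end{proof}

The algorithm knows $T$, but not the diameters of its clusters. The next lemma shows that it does not need them.

\begin{lemma}\label{lem:greedy}
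Given a hierarchy $T$ and weights $\omega_i>0$, one can compute in polynomial time a matching $W$ such that, for every metric $d$ and every matching $X$,
\[
\sum_{i\in N}\omega_i\,d_T(\top(i),w_i)\le8\sum_{i\in N}\omega_i\,d_T(\top(i),x_i).
\]
\end{lemma}

\begin{proof}
Scale the largest weight to $1$, and put agent $i$ in class $j$ if $4^{-j-1}<\omega_i\le4^{-j}$. Regard $i$ as located at $\top(i)$. Process the classes in increasing order of $j$. For each class, visit the clusters from the leaves upward. In each cluster, match as many unmatched agents of the class as possible to free facilities of that cluster.

Suppose that a cluster contains $a$ agents of the class and $f$ facilities not used by earlier classes. Exactly $\max\{a-f,0\}$ of these agents are matched outside it, which is the least possible. Moreover,
\[
d_T(x,y)=\sum_{K:\,x\in K,\ y\notin K}\big(\diam_d(\text{parent of }K)-\diam_d(K)\big),
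\]
and all terms are nonnegative. Hence, for every $d$, the class receives an assignment to the remaining facilities of minimum total $d_T$-length.

Let $W_j$ and $X_j$ be the total $d_T$-lengths of class $j$ under $W$ and $X$. From an agent $i$ of class $j$, go to $x_i$. If $x_i=w_{i'}$ for an agent $i'$ of an earlier class, continue through $i'$ to $x_{i'}$, and repeat. These alternating paths are disjoint, and they end at distinct facilities not used by earlier classes. The triangle inequality and the minimality of $W_j$ give
\[
W_j\le\sum_{l\le j}X_l+\sum_{l<j}W_l.
\]
Multiplying by $4^{-j}$ and summing yields $\sum_j4^{-j}W_j\le\frac43\sum_j4^{-j}X_j+\frac13\sum_j4^{-j}W_j$. Therefore $\sum_j4^{-j}W_j\le2\sum_j4^{-j}X_j$. Returning to the original weights loses a factor of $4$.
\end{proof}

Our algorithm, {\sc RankTree}, samples $T$ by Lemma~\ref{lem:tree} and outputs the matching of Lemma~\ref{lem:greedy}. It uses $\omega_i=1/n_g$ for $i\in g$ under Max-of-Avg, and $\omega_i=1$ under Max-of-Sum. For a general monotone norm it uses $\omega_i=\|e_i\|$, where $e_i$ is the $i$-th unit vector.

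\begin{theorem}\label{thm:upper}
{\sc RankTree} is a randomized polynomial-time full-ranking algorithm. Its distortion is $O(k\log^2n)$ for Max-of-Avg and Max-of-Sum, and $O(n\log^2n)$ for every monotone norm.
\end{theorem}

\begin{proof}
Let $O$ be an optimal matching. We have $d(i,\top(i))\le d(i,o_i)$, and hence $d(\top(i),o_i)\le2d(i,o_i)$. Lemmas~\ref{lem:tree} and~\ref{lem:greedy} give
\begin{align*}
\E\Big[\sum_i\omega_i\,d(i,w_i)\Big]
&\le\sum_i\omega_i\,d(i,\top(i))+8\sum_i\omega_i\,\E[d_T(\top(i),o_i)]\\
&\le(1+256L^2)\sum_i\omega_i\,d(i,o_i).
\end{align*}
Up to the common factor $1+\alpha$, Max-of-Avg and Max-of-Sum lie between $1/k$ times the weighted sum and the weighted sum itself. A monotone norm satisfies $\max_i\omega_iz_i\le\|z\|\le\sum_i\omega_iz_i$ for $z\ge0$, so the same holds for it with $n$ in place of $k$.
\end{proof}

\subsection{Lower Bounds}\label{sec:circle}

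Let $\nu$ be a large even integer. Take a circle of circumference $3\nu$ and radius $r=3\nu/(2\pi)$, centered at the origin of the plane. Measuring arc length counterclockwise from $s=(r,0)$, mark the $\nu$ points at positions
\[
3j\quad(0\le j\le\nu/2)\qquad\text{and}\qquad3j+1\quad(\nu/2<j<\nu).
\]
The points at positions $0\bmod3$ lie on the closed upper half of the circle, and include $s$ and $t=(-r,0)$. Those at positions $1\bmod3$ lie on the lower half. Consecutive points are at arc distance between $2$ and $4$.

For a marked point $p=(p_x,p_y)$, put $h^+(p)=\frac12\max\{p_y,0\}$ and $h^-(p)=\frac12\max\{-p_y,0\}$. Define two metrics by
\[
d^\pm(p,q)=\sqrt{|p-q|^2+h^\pm(p)+h^\pm(q)}\qquad(p\ne q),
\]
where $|p-q|$ is the distance in the plane. Both are Euclidean: move each point $p$ by $\sqrt{h^\pm(p)}$ along its own new coordinate axis.

\begin{lemma}\label{lem:rank}
Every marked point has a ranking of the marked points that is consistent with both $d^+$ and $d^-$.
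\end{lemma}

\begin{proof}
Fix distinct marked points $p,q,q'$. We show that the two metrics do not order $q$ and $q'$ in strictly opposite ways as seen from $p$. Sorting by $d^+(p,\cdot)+d^-(p,\cdot)$ then gives the ranking.

Let $u$ and $v$ be the angles of $q$ and $q'$ at the center, measured from $p$. Let $\bar q$ be the reflection of $q$ in the diameter through $p$. Then
\[
\big|\,|p-q'|^2-|p-q|^2\big|=4r^2\Big|\sin\frac{v-u}2\,\sin\frac{v+u}2\Big|=|q-q'|\cdot|\bar q-q'|.
\]

\noindent{\bf Case 1:} $\bar q\ne q'$. Both points have integer positions, so $|\bar q-q'|\ge2/\pi>1/2$. On the other hand, $|h^\pm(q)-h^\pm(q')|\le|q-q'|/2$. Thus both metrics order $q$ and $q'$ as the planar distance does.

\medskip\noindent{\bf Case 2:} $\bar q=q'$. Modulo $3$, the positions of $q$ and $q'$ add up to twice the position of $p$. All three residues are $0$ or $1$, so they must be equal. Hence $q$ and $q'$ lie on the same half of the circle, where one of $h^+,h^-$ vanishes. In the corresponding metric, $q$ and $q'$ are equally far from $p$.
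\end{proof}

Let $P$ be a set of marked points that contains $s$ and $t$. The instance $I(P)$ consists of:
\begin{itemize}
\item one facility at each point of $P$;
\item one agent at each point of $P\setminus\{t\}$, and a second agent at $s$;
\item any number of {\em dummy} agents at $s$, with equally many additional facilities at $s$.
\end{itemize}
By Lemma~\ref{lem:rank}, a full-ranking algorithm can be given the same input under $d^+$ and $d^-$.

Under either metric, one closed half of the circle keeps its planar distances. The {\em shift matching} sends the second agent at $s$ to the next point of $P$ on that half, the agent there to the following point, and so on until $t$ is filled. Everyone else is matched at distance $0$. If $P$ contains all marked points, no agent travels more than $4$.

For a matching $W$, write $z_i=\max\{d^+(i,w_i),d^-(i,w_i)\}$.

\begin{lemma}\label{lem:cross}
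In every matching of $I(P)$, some agent $i$, located at a point $p$, has $z_i\ge\max\{|p_x|,\sqrt r/2\}$.
\end{lemma}

\begin{proof}
The points with nonnegative first coordinate hold one more agent than they hold facilities. Hence some agent $i$ at a point $p$ with $p_x\ge0$ is matched to a point with negative first coordinate. Then $z_i^2\ge p_x^2+|p_y|/2$. Since $p_x^2+p_y^2=r^2$ and $r\ge1$, this is also at least $r/4$.
\end{proof}

For a monotone norm, the objective values of $W$ under $d^+$ and $d^-$ add up to at least $\|z\|$. Consequently, if $\|z\|\ge B$ for all matchings, then every randomized algorithm has expected value at least $B/2$ under one of the two metrics. We use this in all the lower bounds below.

\begin{theorem}\label{thm:lower}
Even in Euclidean spaces, every randomized full-ranking algorithm has distortion
\begin{enumerate}
\item[(a)] $\Omega(k/\log k)$ for Max-of-Avg, on instances with $O(k^2)$ agents;
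\item[(b)] $\Omega(\sqrt k)$ for Max-of-Sum, on instances with groups of size two;
\item[(c)] $\Omega(n/\log n)$ for a monotone norm of the form $\max_i\omega_i\,d(i,x_i)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Use all marked points, and sort the $\nu$ non-dummy agents by increasing $|p_x|$. The points with $|p_x|\le a$ lie on two arcs of length at most $\pi a$ each, so they hold at most $4a+3$ of these agents. Thus the $j$-th agent has $|p_x|\ge(j-3)/4$.

Cut the sorted list into consecutive groups, giving size $2+\lfloor j/\sqrt\nu\rfloor$ to the group that starts at position $j$. Truncate the last group, and merge it with its predecessor if it is a singleton. From one starting position to the next, $j+\sqrt\nu$ grows by a factor of at least $1+1/\sqrt\nu$. There are therefore $O(\sqrt\nu\log\nu)$ groups. Choose $\nu=\Theta(k^2/\log^2k)$ so that there are at most $k$, and add groups of two dummy agents to reach exactly $k$.

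The shift matching has Max-of-Avg value at most $4(1+\alpha)$. Now consider the agent $i$ given by Lemma~\ref{lem:cross}. If it is the $j$-th agent, then $z_i=\Omega(j+\sqrt\nu)$, while its group has at most $3+j/\sqrt\nu$ members. If it is a dummy, then $z_i\ge r$ and its group has two members. Either way, it contributes $\Omega(\sqrt\nu)=\Omega(k/\log k)$ to the average of its group.

\medskip\noindent
(b) Use all marked points with $\nu=2k$, and pair the agents arbitrarily. The shift matching has value at most $8(1+\alpha)$, while Lemma~\ref{lem:cross} gives an agent with $z_i=\Omega(\sqrt k)$.

\medskip\noindent
(c) Let $c(p)=1+|p_x|/\sqrt r$, and give weight $1/c(p)$ to every agent at $p$. To form $P$, walk from $s$ to $t$ along each half of the circle, advancing $\lceil c(p)\rceil$ marked points from the current point $p$ and stopping at $t$. A step that starts $j$ marked points away from the middle of the half advances by $\Omega(1+j/\sqrt\nu)$ points, unless it is the last. Hence $|P|=O(\sqrt\nu\log\nu)$. Choose $\nu=\Theta(n^2/\log^2n)$ so that $|P|\le n$, and pad with dummy agents.

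The shift matching has value at most $8$. The agent given by Lemma~\ref{lem:cross} has $z_i/c(p)\ge\sqrt r/3=\Omega(n/\log n)$.
\end{proof}

\section{Egalitarian Cost and Sum-of-Max}

For the egalitarian cost, our upper bound uses no facility rankings. Lemma~\ref{lem:frink} can then no longer be applied to chains that pass through facilities. The following lemma on alternating paths makes up for this.

\begin{lemma}\label{lem:alt}
Let $d_1,d_2$ be consistent with the same agent rankings. Let $i_1,\dots,i_t$ be agents and $f_0,\dots,f_t$ facilities such that $d_1(i_j,f_{j-1})\le1$ and $d_2(i_j,f_j)\le1$ for all $j$. Then
\[
\min\{d_2(i_1,f_0),\,d_1(i_t,f_t)\}\le36\,t^{2/3}.
\]
\end{lemma}

\begin{proof}
Write $u_j=d_1(i_j,f_j)$ and $v_j=d_2(i_j,f_{j-1})$. Each $i_j$ is within distance $1$ of $\top(i_j)$ in both metrics. Say that an agent $i$ has an {\em $(a,b)$-witness} if some facility $x$ satisfies $d_1(i,x)\le a$ and $d_2(i,x)\ge b$. The facility $f_0$ is an $(a,v_1)$-witness for $i_1$, for every $a\ge1$.

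\medskip\noindent{\bf Moving a witness.}
Suppose that $i_s$ has an $(a,b)$-witness, where $a\ge1$, $b>1$ and $u_t>2a+1$. Since $d_1(f_{t-1},f_t)>2a$, one of these two facilities is at $d_1$-distance more than $a$ from $i_s$, whereas $f_{s-1}$ is not. Let $j\ge s$ be the first index with $d_1(i_s,f_j)>a$. Agent $i_s$ ranks $f_j$ below its witness, so $d_2(i_s,f_j)\ge b$. In particular, $j>s$. The triangle inequality gives
\[
d_1(i_j,\top(i_s))\le d_1(i_s,f_{j-1})+2\le a+2,\qquad
d_2(i_j,\top(i_s))\ge d_2(i_s,f_j)-2\ge b-2.
\]
Thus $i_j$ has an $(a+2,b-2)$-witness. We call this a {\em hop} from $s$ to $j$. Following the path from $i_s$ to $f_j$ also shows that
\begin{equation}\label{eq:hop}
\sum_{l=s}^j(u_l+1)\ge a\qquad\text{and}\qquad\sum_{l=s}^j(v_l+1)\ge b.
\end{equation}

\noindent{\bf A linear bound.}
If $\min\{v_1,u_t\}>4t$, then starting from $a=1$ we can make $t$ hops. This is impossible, because each hop increases the index. Applying this conclusion to subpaths, we obtain
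\begin{equation}\label{eq:linear}
\min\{v_l,u_{l'}\}\le4(l'-l+1)\qquad\text{for all }l\le l'.
\end{equation}

\noindent{\bf The improved bound.}
Let $\rho$ be the least even integer greater than $(7t)^{2/3}$, so that $\rho\le6t^{2/3}$. Suppose that $\min\{v_1,u_t\}>6\rho$. Starting from $a=\rho$, we can make $\rho$ hops, all with $a,b\ge\rho$.

Consider two consecutive hops, from $s$ to $s'$ and from $s'$ to $s''$, and put $\Lambda=s''-s+1\ge3$. By \eqref{eq:hop}, there are $l\in[s,s']$ and $l'\in[s',s'']$ with $v_l+1\ge\rho/\Lambda$ and $u_{l'}+1\ge\rho/\Lambda$. By \eqref{eq:linear}, $\rho/\Lambda\le5\Lambda$. Hence $s''-s\ge\frac23\Lambda\ge\frac23\sqrt{\rho/5}$. Summing over $\rho/2$ pairs of hops gives $t\ge\rho^{3/2}/(3\sqrt5)>t$, a contradiction.
\end{proof}

\subsection{Agent-Ranking Algorithms}

Fix the agents' rankings. A {\em scenario} $\sigma$ consists of a consistent metric $d_\sigma$ and a matching $O_\sigma$ with $d_\sigma(i,O_\sigma(i))\le1$ for all $i$. By scaling, a matching has egalitarian distortion at most $R$ if its egalitarian cost is at most $R$ in every scenario.

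The worst cost of a given matching over all scenarios can be computed by solving one linear program for each agent and each choice of $O_\sigma$. A matching of minimum distortion can therefore be found in exponential time, and it suffices to prove that a good one exists.

\begin{theorem}\label{thm:linear}
There is a deterministic agent-ranking algorithm with distortion $O(n)$ for the egalitarian cost.
\end{theorem}

\begin{proof}
Call a set $K$ of agents {\em closed} for a nonempty family $\Sigma$ of scenarios if $O_\sigma(K)$ is the same set $A_K$ for all $\sigma\in\Sigma$. We prove by induction on $|K|$ that every closed set $K$ can be matched to $A_K$ with all distances at most $1000n$ in every scenario of $\Sigma$. The theorem is the case where $K=N$ and $\Sigma$ contains all scenarios.

Let $\Sigma'\subseteq\Sigma$ consist of the scenarios in which some agent of $K$ and some facility of $A_K$ are more than $1000n$ apart. In the other scenarios, every matching of $K$ to $A_K$ is good enough. We are thus done if $\Sigma'$ is empty, as it is when $|K|=1$. We are also done if some nonempty $Z\subsetneq K$ is closed for $\Sigma'$, by applying induction to $Z$ and $K\setminus Z$ with the family $\Sigma'$. We assume that neither holds and derive a contradiction.

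For $i,j\in K$, define
\[
\ell(i,j)=2+\inf_{\sigma\in\Sigma'}d_\sigma(i,j).
\]
If an agent $p$ ranks $\top(i)$ at least as high as $\top(j)$, then every scenario satisfies
\begin{equation}\label{eq:agents}
d_\sigma(p,i)\le d_\sigma(p,\top(i))+1\le d_\sigma(p,\top(j))+1\le d_\sigma(p,j)+2.
\end{equation}
In that case $d_\sigma(i,j)+2\le2(d_\sigma(p,j)+2)$. Hence $\ell$ satisfies the hypothesis of Lemma~\ref{lem:frink}.

We claim that every nonempty $Z\subsetneq K$ has agents $i\in Z$ and $j\in K\setminus Z$ with $\ell(i,j)\le39|Z|^{2/3}$. Since $Z$ is not closed, there are $\sigma,\tau\in\Sigma'$ and a facility $f_0\in O_\sigma(Z)\setminus O_\tau(Z)$. As long as $f_{l-1}\in O_\sigma(Z)$, set $i_l=O_\sigma^{-1}(f_{l-1})$ and $f_l=O_\tau(i_l)$. No agent repeats, because $f_0\notin O_\tau(Z)$. The path therefore ends at some $f_t\notin O_\sigma(Z)$ with $t\le|Z|$. By Lemma~\ref{lem:alt}, one of $d_\tau(i_1,f_0)$ and $d_\sigma(i_t,f_t)$ is at most $36|Z|^{2/3}$. In the first case take the agents $i_1$ and $O_\tau^{-1}(f_0)$, and in the second take $i_t$ and $O_\sigma^{-1}(f_t)$. The latter agent of each pair is in $K\setminus Z$, which proves the claim.

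Now build a spanning tree on $K$, starting from singletons and repeatedly applying the claim to a smallest component. When there are $j$ components, a smallest one has at most $n/j$ agents. The total $\ell$-length of the tree is thus at most
\[
39\sum_{j=2}^n(n/j)^{2/3}\le117n.
\]
Lemma~\ref{lem:frink} gives $\ell(p,q)\le468n$ for all $p,q\in K$.

Fix $p\in K$, and choose $q\in K$ so that $p$ ranks $\top(q)$ as low as possible. Some $\sigma\in\Sigma'$ has $d_\sigma(p,q)+2\le469n$. By \eqref{eq:agents}, all of $K$ is within distance $469n$ of $p$ in this scenario. Each facility of $A_K$ is within distance $1$ of an agent of $K$. Hence all distances between $K$ and $A_K$ are at most $938n+1$, contradicting $\sigma\in\Sigma'$.
\end{proof}

A better bound holds when there is just one conflict among the first choices.

\begin{theorem}\label{thm:one}
On inputs where exactly one facility is nobody's first choice, a deterministic agent-ranking algorithm achieves distortion at most $11\sqrt n$ for the egalitarian cost.
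\end{theorem}

\begin{proof}
Let $t$ be that facility, let $s$ be the facility that two agents rank first, and let $a_0$ be one of these two agents. If $d_\sigma(a_0,t)\le9\sqrt n$ in all scenarios, assign $a_0$ to $t$ and everyone else to their first choice. Otherwise, let $x$ be the highest facility in the ranking of $a_0$ that is farther than $9\sqrt n$ from $a_0$ in some scenario, and fix such a scenario $\sigma$.

In the directed graph with arcs $(\top(i),O_\sigma(i))$, only $s$ has excess out-degree and only $t$ has excess in-degree. So there is a simple path $s=p_0,\dots,p_m=t$, and consecutive facilities on it are at $d_\sigma$-distance at most $2$. For $0<j<m$, let $a_j$ be the agent with first choice $p_j$.

Call $a_j$ {\em $h$-safe} if every facility within $d_\sigma$-distance $9\sqrt n-4h$ of $a_j$ is within distance $9\sqrt n+2h$ of $a_j$ in all scenarios. Agent $a_0$ is $0$-safe, since it ranks all such facilities above $x$.

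Suppose that $a_j$ is $h$-safe and $j\ge h\sqrt n$. Then $h<\sqrt n$, and so $\rho=9\sqrt n-4h\ge5\sqrt n$. Let $l$ be the largest index with $d_\sigma(a_j,p_l)\le\rho$; note that $l>j$. Assign $a_j$ to $p_l$. This costs at most $11\sqrt n$ in every scenario. If $l<m$, then $d_\sigma(a_j,p_l)>\rho-2$, which implies $l-j>(\rho-3)/2\ge\sqrt n$. It also holds that
\[
d_\sigma(a_l,p_j)>\rho-4\qquad\text{and}\qquad d_\tau(a_l,p_j)\le9\sqrt n+2h+2\quad\text{for all scenarios }\tau.
\]
Agent $a_l$ ranks every facility within $d_\sigma$-distance $\rho-4$ above $p_j$, so it is $(h+1)$-safe. We continue from $a_l$ until $t$ is assigned. All remaining agents receive their first choices.
\end{proof}

\subsection{Lower Bounds}

We return to the construction of Section~\ref{sec:circle}. Without dummy agents, it satisfies the assumption of Theorem~\ref{thm:one}. Part (a) below therefore shows that Theorem~\ref{thm:one} is tight up to a constant factor.

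\begin{theorem}\label{thm:egal}
Even in Euclidean spaces, every randomized full-ranking algorithm has distortion
\begin{enumerate}
\item[(a)] $\Omega(\sqrt n)$ for the egalitarian cost;
\item[(b)] $\Omega(\sqrt n)$ for Sum-of-Max, for every number of groups $2\le k\le n/4$;
\item[(c)] $\Omega(n^{(1-1/p)/2})$ for the $\ell_p$-norm of the distances, for every $p>1$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use all marked points. In (a) and (c), let $\nu$ be the largest even integer that is at most $n$, and add one dummy agent if needed.

\medskip\noindent
(a) The shift matching has value at most $4$, while Lemma~\ref{lem:cross} gives an agent with $z_i\ge\sqrt r/2=\Omega(\sqrt n)$.

\medskip\noindent
(b) Form $k-1$ groups of two dummy agents each. The last group contains the $\nu$ non-dummy agents, and one more dummy if $n$ is odd. Then $\nu\ge n/2$. The shift matching has value at most $4(1+\alpha)$, and the bound follows as in (a).

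\medskip\noindent
(c) The shift matching has value at most $4n^{1/p}$. Fix any matching. For every $a\in[-r/4,r/4]$, the counting in Lemma~\ref{lem:cross} gives an agent that moves from first coordinate at least $a$ to first coordinate less than $a$. Let $S$ be the set of all such agents. Their moves cover an interval of length $r/2$, so $\sum_{i\in S}z_i\ge r/2$.

Consider $i\in S$, located at $q$. If $q_x\le r/2$, then $|q_x|\le r/2$, so $|q_y|\ge r/2$ and $z_i\ge\sqrt r/2$. Otherwise $z_i\ge r/4\ge\sqrt r/2$, since $r\ge4$. Hence $\sum_iz_i^p\ge(r/2)(\sqrt r/2)^{p-1}$, and $\|z\|_p=\Omega(n^{1/2+1/(2p)})$. Dividing by $4n^{1/p}$ completes the proof.
\end{proof}

\section{Conclusion}

Knowing the groups does not make fair matching easy when the distances between facilities are replaced by rankings. For Max-of-Avg and for general monotone norms, we determined the distortion of randomized full-ranking algorithms up to polylogarithmic factors. For the egalitarian cost, the distortion lies between $\Omega(\sqrt n)$ and $O(n)$, with or without facility rankings and randomization.

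The main remaining question is to close this gap. By Theorem~\ref{thm:one}, a stronger lower bound would need more than one conflict among the first choices. It is also open whether distortion $O(n)$ can be achieved in polynomial time, and whether the right dependence on $k$ for Max-of-Sum is $\sqrt k$. Finally, an algorithm might know the order of {\em all} distances between facilities, including pairs with no common endpoint. This suffices to solve the bottleneck problem on the first choices, so the reduction of \citet{AZ21} restores distortion $3$ for the egalitarian cost. It would be interesting to determine how much this information helps for the group-fair objectives.

\end{document}
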